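# INTEGER POINTS AND POLYMATROID PARITY FOR SUBMODULAR FUNCTIONS WITHOUT UNIT DEFECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the integer solutions of a linear system whose rows form a lattice of $\{0,\pm1\}$-vectors and whose right-hand side is integer-valued and submodular. Assuming that the submodular inequality never holds with slack exactly one, we give a Tutte-type criterion for an integer solution to exist and a strongly polynomial algorithm for finding one. Both follow from a min-max theorem and a value-oracle algorithm for the unweighted polymatroid parity problem under the same assumption. Without the assumption, both problems need exponentially many evaluations.

## 1. INTRODUCTION

Fujishige [7] proved that an inconsistent submodular system on $\{0,\pm1\}$-vectors has an inconsistent subsystem of at most two rows. He obtained integer solutions under a further condition, which makes the polyhedron integral. We ask when an integer solution exists if the polyhedron is not integral.

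This question contains the matroid parity problem, which is intractable for functions given by an oracle [10], [12]. We show that the difficulty is caused entirely by pairs for which the two sides of the submodular inequality differ by exactly one. For integer-valued functions with no such pair, we characterize integral consistency (Theorem 3.1), prove a min-max formula for unweighted polymatroid parity (Theorem 4.1), and solve both problems in strongly polynomial time (Theorem 5.1). Neither representability nor divisibility of the function is assumed. For these functions the results also settle the feasibility of integral submodular flows in bidirected graphs. General linear objectives are not treated. Earlier work is discussed in Section 6.

## 2. DEFINITIONS

For a function $f$ on a lattice, the *defect* of a pair $a,a'$ is

$$f(a)+f(a')-f(a\vee a')-f(a\wedge a'). \tag{2.1}$$

The function is *submodular* if all defects are nonnegative. We call it *unit-free* if it is integer-valued and submodular and no defect equals $1$.

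Integer-valued modular functions are unit-free, and so is $kg$ for every integer-valued submodular $g$ and every integer $k\ge2$. Sums and restrictions to sublattices preserve the property. The residues of a unit-free function modulo $2$ can be arbitrary: $2|X||V-X|+\pi(X)$ is unit-free for every $\pi\colon 2^V\to\{0,1\}$.

Let $E$ be a finite set and $\mathcal D$ a nonempty sublattice of $\{0,\pm1\}^E$ under the componentwise order. For $f\colon\mathcal D\to\mathbb Z$ put

$$\hat P(f)=\{x\in\mathbb R^E \mid \langle a,x\rangle\le f(a)\ \ (a\in\mathcal D)\}. \tag{2.2}$$

We next define the parity problem. We write $\chi_X$ for a characteristic vector, $y(X)=\sum_{v\in X}y(v)$, and $X+v$, $X-v$ for $X\cup\{v\}$, $X-\{v\}$. An *instance* consists of the following:

- a set $V$ of $n$ elements;
- a submodular function $h\colon\mathcal R\to\mathbb Z$ with $h(\emptyset)=0$, on a sublattice $\mathcal R\subseteq2^V$ containing $\emptyset$ and $V$;
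- an involution $v\mapsto\bar v$ of $V$.

We put $h=+\infty$ outside $\mathcal R$, and

$$P(h)=\{y\in\mathbb R^V\mid y(X)\le h(X)\ \ (X\subseteq V)\},\qquad B(h)=\{y\in P(h)\mid y(V)=h(V)\}. \tag{2.3}$$

An element $v$ is *single* if $\bar v=v$ and *paired* otherwise. Put $\ell_v=\chi_v+\chi_{\bar v}$. A vector is *balanced* if it is an integer combination of the $\ell_v$. Thus it is integral, equal on the two elements of each pair, and even on single elements. A *matching* is a balanced vector $y\in P(h)$, and its *size* is the even number $y(V)$. The *parity problem* asks for a matching of maximum size.

For an integer vector $y$ define the slack $s_y(X)=h(X)-y(X)$. It has the same defects as $h$. A set is *tight* if its slack is zero and *violated* if its slack is negative. When $y\in P(h)$, the tight sets are closed under union and intersection. An element $u$ is *free* at $y$ if it lies in no tight set, that is, if $y+\chi_u\in P(h)$.

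Suppose that $z$ is an integer vector outside $P(h)$ and that $z-\chi_t\in P(h)$ for some $t$. Then $s_z\ge-1$, so the violated sets are closed under union and intersection. The least of them is the *circuit* $C(z)$, and

$$z-\chi_v\in P(h)\iff v\in C(z). \tag{2.4}$$

A *cover* consists of a partition of $V$ into sets $Z,\bar Z,R,A_1,\dots,A_k$ $(k\ge0)$, odd integers $b_1,\dots,b_k$, and integers $\kappa,\kappa'$. Here $\bar Z$ is the image of $Z$, $\bar R=R$ and $\bar A_i=A_i\neq\emptyset$. The sets $Z$ and $R$ may be empty. With $A_I=\bigcup_{i\in I}A_i$, we require for all $I\subseteq\{1,\dots,k\}$ that

$$h(Z\cup A_I)\le\kappa+b(I),\qquad h(Z\cup R\cup A_I)\le\kappa'+b(I). \tag{2.5}$$

The *value* of the cover is $\kappa+\kappa'+\sum_i(b_i-1)$.

In algorithmic statements, functions are given by evaluation oracles. The lattice $\mathcal R$ is given by the least member containing each element. The lattice $\mathcal D$ is given by its least member and, for $e\in E$ and $j\in\{0,1\}$, the least member with $a(e)\ge j$ if there is one.

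## 3. INTEGRAL CONSISTENCY

**Theorem 3.1:** Let $f\colon\mathcal D\to\mathbb Z$ be unit-free. Then $\hat P(f)$ has no integer point if and only if there are pairwise disjoint sets $E_0,\dots,E_k\subseteq E$ $(k\ge0)$ and integers $b_0,\dots,b_k$, with $b_1,\dots,b_k$ odd, such that for every $\varepsilon\in\{\pm1\}^{\{0,\dots,k\}}$ the vector $a_\varepsilon=\sum_{i=0}^k\varepsilon_i\chi_{E_i}$ belongs to $\mathcal D$ and

$$2f(a_\varepsilon)<k+\sum_{i=0}^k\varepsilon_ib_i. \tag{3.1}$$

Either an integer point or such sets and integers can be found in strongly polynomial time.

For $k=0$, an integer $b_0$ satisfying (3.1) exists exactly when $f(\chi_{E_0})+f(-\chi_{E_0})<0$. This is the obstruction to real consistency found in [7]. The sets $E_1,\dots,E_k$ play the role of the odd components in Tutte's theorem. We derive Theorem 3.1 from Theorems 4.1 and 5.1 below.

(Proof) "If" part: Given an integer vector $x$, choose $\varepsilon_i$ with $\varepsilon_i(2x(E_i)-b_i)\ge0$. Then

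$$2\langle a_\varepsilon,x\rangle-\sum_i\varepsilon_ib_i=\sum_i|2x(E_i)-b_i|\ge k,$$

so $x$ violates the row $a_\varepsilon$.

"Only if" part: Let $V$ consist of a pair $\{\bot,\top\}$ and a pair $\{e^-,e^+\}$ for each $e\in E$. For $a\in\mathcal D$ put

$$X_a=\{\bot\}\cup\{e^-\mid a(e)\ge0\}\cup\{e^+\mid a(e)=1\}. \tag{3.2}$$

Let $\mathcal R$ consist of these sets, $\emptyset$ and $V$. Define $h(X_a)=f(a)$ and $h(\emptyset)=h(V)=0$. This function is unit-free.

The balanced vectors of size $0$ are given by $y(e^\pm)=x(e)$ and $y(\bot)=y(\top)=-x(E)$ with $x\in\mathbb Z^E$. They satisfy $y(X_a)=\langle a,x\rangle$. Hence the integer points of $\hat P(f)$ correspond to the matchings of size $0$. No matching has positive size. So if there is no integer point, Theorem 4.1 gives a cover of negative value.

Suppose $\bot\notin Z$. By (2.5) we have $Z\in\mathcal R$, so $Z=\emptyset$. Then $R$ and the $A_i$ belong to $\mathcal R$. A nonempty one contains $\bot$, hence $\top$, and so equals $V$. If $R=V$, then $k=0$ and $\kappa,\kappa'\ge0$. If $A_1=V$, then $k=1$ and $\kappa,\kappa'\ge\max\{0,-b_1\}$. In both cases the value is nonnegative, a contradiction.

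Thus $\bot\in Z$. The set $Z$ contains no $e^+$, since it would then contain $e^-$ as well. Let $E_0,E_1,\dots,E_k$ be the subsets of $E$ whose pairs make up $R,A_1,\dots,A_k$. The two sets in (2.5) are the sets $X_{a_\varepsilon}$ with $\varepsilon_0=-1$ and $\varepsilon_0=1$ respectively, where $I=\{i\ge1\mid\varepsilon_i=1\}$. Put $b_0=\kappa'-\kappa$. Then (2.5) becomes

$$2f(a_\varepsilon)\le\Big(\kappa+\kappa'+\sum_{i=1}^k(b_i-1)\Big)+k+\sum_{i=0}^k\varepsilon_ib_i,$$

which implies (3.1). The algorithmic statement follows from Theorem 5.1. Q.E.D.

The algorithmic statement fails if unit defects are allowed, as the construction of Jensen and Korte [10] and Lovász [12] shows. Let $|E|=2\nu\ge4$. Put $g(X)=\min\{2|X|,2\nu\}$ when $|X|\ne\nu$. When $|X|=\nu$ put $g(X)=2\nu-1$, except for at most one set $X^*$ with $g(X^*)=2\nu$. Then

$$f(\chi_X-\chi_{E-X})=g(X)-g(E)/2 \tag{3.3}$$

is submodular on $\{\pm1\}^E$, and $\hat P(f)=\frac12B(g)$. The only integer point is $\chi_{X^*}$, if $X^*$ exists. A deterministic algorithm therefore needs $\binom{2\nu}{\nu}$ evaluations in the worst case.

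## 4. A MIN-MAX THEOREM

**Theorem 4.1:** If $h$ is unit-free, the maximum size of a matching equals the minimum value of a cover.

Throughout this section $h$ is unit-free. The proof uses five lemmas. The first provides a reduction of the instance. The next three construct a local pattern of slacks when no reduction or augmentation is found. The last turns this pattern into a cover.

Let $U=\{u,v\}$ be a two-element set with $\bar U=U$. To *shrink* $U$, replace it by one single element $o$ and restrict $h$ to the sets that do not separate $u$ and $v$. The new function is unit-free. A matching has an image of the same size, obtained by adding its two coordinates on $U$. A cover of the new instance gives a cover of the old one with the same value.

Fix an even integer $m$. We call $U$ *shrinkable* in either of two cases.

(S1) $v=\bar u$, and each of $u,v$ is free at some matching of size $m$.

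(S2) $u$ and $v$ are single, and some matching $y$ of size $m$ satisfies $y+\chi_u\in P(h)$ and $y+2\chi_v-\chi_u\in P(h)$.

**Lemma 4.2:** If $U$ is shrinkable and the shrunk instance has a matching $w$ of size $m+2$, then the original instance has a matching of size $m+2$.

(Proof) Extend $w$ to $V$ by $w(u)=w(v)=w(o)/2$. Every set violated by $w$ separates $u$ and $v$.

Case (S1). The vector $w$ is balanced, so we may assume $w\notin P(h)$. Two violated sets cannot separate $u$ and $v$ in opposite ways, because their union or intersection would then be violated. By symmetry, assume that every violated set contains $v$ and misses $u$.

Let $y$ be a matching of size $m$ at which $v$ is free, and let $M$ be the largest tight set of $\beta=y+\chi_v$. If $u\notin M$, then $y+\ell_u$ is the required matching. Otherwise $w(M)\le\beta(M)$. Since $w(V)>\beta(V)$, some $t\notin M$ has $w(t)>\beta(t)\ge y(t)$.

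If $y+\ell_t\in P(h)$, we are done. If not, $\zeta=\beta+\ell_t$ has a circuit $C$, and $v\notin C$ by (2.4). Then $w(C)\le h(C)<\zeta(C)$, so some $t'\in C$ has $(y+\ell_t)(t')>w(t')$. By (2.4), $y'=y+\ell_t-\ell_{t'}$ is a matching of size $m$ at which $v$ is free. Since $w-y$ is balanced, $y'$ lies between $y$ and $w$ in each coordinate and is closer to $w$. Repeating the argument with $y'$, we eventually obtain the required matching.

Case (S2). Put $\beta_1=y+\chi_u$ and $\beta_2=y+2\chi_v-\chi_u$. Let $M$ be the largest tight set of their midpoint $\beta=y+\chi_v$. It is tight for both $\beta_i$, so it does not separate $u$ and $v$. If $v\notin M$, then $y+2\chi_v$ is the required matching.

Otherwise $U\subseteq M$, and as before some $t\notin M$ has $w(t)>y(t)$. This $t$ is free at both $\beta_i$. Indeed, if $X\ni t$ were tight for $\beta_i$, then $X\cup M$ would be tight for $\beta_i$ and hence for $\beta$.

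Put $\zeta_i=\beta_i+\ell_t$. Both vectors $\zeta_i-\chi_u$ are balanced of size $m+2$, so we may assume that neither is in $P(h)$. Then $\zeta_i$ has a circuit $C_i$ that misses $u$. If $v\in C_1$, then $s_{\zeta_2}(C_1)=-3$, which is impossible. So $C_1$ misses $U$ and is violated by $\zeta_2$, whence $C_2\subseteq C_1$. Since $w(C_2)\le h(C_2)$, some $t'\in C_2$ has $\zeta_2(t')>w(t')$. By (2.4), $y'=y+\ell_t-\ell_{t'}$ again satisfies (S2). It agrees with $y$ on $U$. Outside $U$ it lies between $y$ and $w$ and is closer to $w$. Repetition completes the proof. Q.E.D.

A *frame* is a triple $(Z,A,b)$, where $Z\cap\bar Z=\emptyset$, $A$ is a set of single elements, and $b\in\mathbb Z^A$ has odd entries. Its *remainder* is $R=V-(Z\cup\bar Z\cup A)$. For a matching $y$ put

$$J_y=\{v\in A\mid y(v)>b(v)\}.$$

Let $K$ be $Z$ or $Z\cup R$. We say that $y$ *fits* $K$ if $|y(v)-b(v)|=1$ for all $v\in A$ and the set $S=K\cup J_y$ satisfies

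$$s_y(S)=0,\qquad s_y(S-p)=1,\qquad s_y(S+q)=1,\qquad s_y(S-p+q)=2, \tag{4.1}$$

where $p$ ranges over $J_y$ and $q$ over $A-J_y$. We say that $y$ *fits the frame* if it fits $Z$. Given the first three conditions, submodularity for $S$ and $S-p+q$ yields $s_y(S-p+q)\ge2$. So only the upper bound in the fourth condition will need proof.

Put $\kappa=y(K)+|J_y|$, and define

$$\rho(I)=h(K\cup I)-b(I)-\kappa\qquad(I\subseteq A). \tag{4.2}$$

If $|y-b|=1$ on $A$, then

$$s_y(K\cup I)=\rho(I)+|I\triangle J_y|. \tag{4.3}$$

Call $J\subseteq A$ *flat* if $\rho$ vanishes on $J$ and on all sets $J-p$, $J+q$ and $J-p+q$ with $p\in J$, $q\in A-J$. Then (4.1) says that $J_y$ is flat.

An *exchange* takes a matching $y$ to the matching $y'=z-\ell_v$, where $u\in A\cup\bar Z$ is free at $y$, $z=y+\ell_u\notin P(h)$, and $v\in C(z)$. We write $J^+=J_y\cup(\{u\}\cap A)$.

**Lemma 4.3:** Let $y$ fit the frame and let $u\in A\cup\bar Z$ be free at $y$. Then $z=y+\ell_u\notin P(h)$ and $C(z)\subseteq Z\cup J^+$. For $v\in C(z)$ and $y'=z-\ell_v$, the following hold.

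(i) $J_{y'}=J^+-v$, the number $\kappa$ is unchanged for both choices of $K$, and an exchange through the same $z$ takes $y'$ back to $y$.

(ii) If $y$ fits $K$, then $J^+$ is flat and $y'$ fits $K$.

(Proof) Since $u$ is free, $u\notin J_y$. By (4.1), $s_z(Z\cup J^+)=-1$, which gives the first assertion. Adding $\ell_u$ raises one of $y(Z)$ and $|J_y|$ by one. Subtracting $\ell_v$ lowers one of them by one. Nothing changes on $R$. Also $\bar v\in A\cup\bar Z$ is free at $y'$ by (2.4). This proves (i).

For (ii), put $J=J_y$. We first show that $J^+$ is flat, for which we may assume $u\in A$. Let $q\in A-J^+$. The pair $J+u$, $J+q$ has defect $-\rho(J^++q)$. Since $u$ is free, (4.3) gives $\rho(J^++q)+2\ge1$. The defect is thus at most one, and hence zero. For $p\in J$, the pair $J-p+u$, $J-p+q$ gives $\rho(J^+-p+q)\le0$. The remaining conditions for $J^+$ are among those for $J$.

It remains to show that $J^+-v$ is flat when $v\in A$. Let $p\in J^+-v$. The pair $J^+-v$, $J^+-p$ has defect $-\rho(J^+-v-p)$. By (4.3) for $y'$ this is at most one, and hence zero. For $q\in A-J^+$, the pair $J^+-v+q$, $J^+-p+q$ gives $\rho(J^+-v-p+q)\le0$. The remaining conditions are among those for $J^+$. Q.E.D.

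Fix a matching $y_0$ of size $m$. An *explored frame* is a frame together with a set $\mathcal W\ni y_0$ of matchings such that

- the members of $\mathcal W$ fit the frame and are connected by exchanges within $\mathcal W$;
- every element of $A\cup\bar Z$ is free at some member of $\mathcal W$.

The empty frame with $\mathcal W=\{y_0\}$ is explored.

**Lemma 4.4:** Suppose that in an explored frame some $r\in R$ is free at some $y\in\mathcal W$. Then we obtain a matching of size $m+2$, a shrinkable set, or an explored frame with a smaller remainder.

(Proof) We may assume $z=y+\ell_r\notin P(h)$. Let $C=C(z)$, so that $\bar r\in C$. For each $v\in C$, the element $\bar v$ is free at the matching $y^v=z-\ell_v$.

If a paired element of $C$ is free at a member of $\mathcal W$ or at some $y^v$, we have (S1). If $u\ne v$ are single elements of $C$ and $u$ is free at $y^v$, we have (S2), because $y^v+2\chi_v-\chi_u=z-\chi_u$. Assume that neither occurs. Then $C$ misses $\bar Z$ and contains no pair.

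For a single $v\in C$, the largest tight set $M$ of $y^v$ now satisfies $C\cap M=C-v$. At $y^v$ the set $C$ has slack one and $C\cup M$ has positive slack. Hence $C-v$ is tight for $y^v$, that is,

$$s_z(C-v)=0\qquad(v\in C\text{ single}). \tag{4.4}$$

Put $S_1=Z\cup J_y$, $Q_1=A-J_y$ and $S_2=C-r$. Let $Q_2=\{r\}$ if $r$ is single and $Q_2=\emptyset$ otherwise. We claim that for $i=1,2$ the equations (4.1) hold for $S=S_i$, all single $p\in S_i$ and all $q\in Q_i$. For $i=1$ this is the hypothesis. If $r$ is paired, then $S_2=C$ and the claim follows from $s_z(C)=-1$ and (4.4). If $r$ is single, the same equations give

$$s_y(S_2)=0,\qquad s_y(S_2+r)=1,\qquad s_y(S_2-p+r)=2.$$

The pair $S_2$, $S_2-p+r$ then has defect $1-s_y(S_2-p)$, which forces $s_y(S_2-p)=1$.

Form a new frame by adding the paired elements of $C$ to $Z$ and the single ones to $A$. Set $b(v)=z(v)-1$ for all single $v\in C$, and keep $b$ elsewhere. To show that $y$ fits this frame, we must verify (4.1) for $S=S_1\cup S_2$, all single $p\in S$ and all $q\in(Q_1\cup Q_2)-S$. The set $S$ is tight. Since $h$ is unit-free,

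$$s_y(X)=1,\ \ s_y(Y)=0\quad\Longrightarrow\quad s_y(X\cap Y)+s_y(X\cup Y)=1. \tag{4.5}$$

For $q\in Q_i-S$, applying (4.5) to $S_i+q$ and $S$ gives $s_y(S+q)=1$.

For a single $p\in S_i-S_j$, applying it to $S_i-p$ and $S_j$ gives $s_y(S-p)=1$. For a single $p\in S_1\cap S_2$, the same application gives $s_y((S_1\cap S_2)-p)=1$. The pair $S_1-p$, $S_2-p$ then has defect $1-s_y(S-p)$, so again $s_y(S-p)=1$.

Finally, let $q\in Q_i-S$ and let $p\in S$ be single. If $p\in S_i$, the pair $S_i-p+q$, $S-p$ gives $s_y(S-p+q)\le2+1-1$. If $p\notin S_i$, the pair $S_i+q$, $S-p$ gives $s_y(S-p+q)\le2$. Thus $y$ fits the new frame.

Add to $\mathcal W$ the matchings $y^v$ with $v\in C\cap R$. Each arises from $y$ by an exchange for the new frame, and the old exchanges remain exchanges. By Lemma 4.3, all members of $\mathcal W$ fit the new frame. Each new element of $A\cup\bar Z$ is free at one of the added matchings, and $r$ has left the remainder. Q.E.D.

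Call an explored frame *complete* if no element of $R$ is free at any member of $\mathcal W$.

**Lemma 4.5:** In a complete frame, $y_0$ fits $Z\cup R$.

(Proof) For $y\in\mathcal W$, let $T_y$ be the least tight set containing $Z\cup R\cup J_y$. It exists by completeness. We first show that $N_y=T_y-(Z\cup R\cup J_y)$ is empty.

Consider an exchange from $y$ to $y'$ within $\mathcal W$, through $z=y+\ell_u$. Note that $u\notin T_y$. We claim that $T_y\cup J^+$ is the least set that contains $Z\cup R\cup J^+$ and is violated by $z$.

If $u\in\bar Z$, then $T_y$ is violated by $z$, and its violated subsets are tight for $y$. This proves the claim in that case. If $u\in A$, then $T_y+u$ is the union of $T_y$ and $Z\cup J^+$. It therefore has slack one at $y$ and is violated by $z$. Any violated subset $X$ of it contains $u$ and has $s_y(X)=1$. By submodularity, $X\cap T_y$ is tight for $y$. The minimality of $T_y$ now proves the claim.

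The reverse exchange has the same $z$ and the same $J^+$. Hence $N_y=N_{y'}$, and $N_y$ does not depend on $y\in\mathcal W$. Its elements belong to $A\cup\bar Z$ and are free at no member of $\mathcal W$. So it is empty.

Let $\rho$ and $\rho'$ be the functions (4.2) for $K=Z$ and $K=Z\cup R$. We have shown that $\rho'(J_y)=0$ for $y\in\mathcal W$. Submodularity for $Z\cup R\cup I$ and $Z\cup I'$ gives

$$\rho'(I)+\rho(I')\ge\rho'(I')+\rho(I)\qquad(I\subseteq I'\subseteq A). \tag{4.6}$$

Fix $p\in A$. We next show that $\rho'(J_y-p)\le0$ for every $y\in\mathcal W$. This holds at a member where $p$ is free, since there $p\notin J_y$. Suppose it holds at $y$, and consider an exchange to $y'\in\mathcal W$. We may assume $p\in J_{y'}$.

Both $J_y$ and $J^+$ are flat for $\rho$, so (4.6) gives $\rho'(J^+-p)\le0$. Also

$$\rho'(J^+)=s_z(Z\cup R\cup J^+)+1\ge0.$$

The sets $J^+-p$ and $J_{y'}$ have union $J^+$ and intersection $J_{y'}-p$. Thus $\rho'(J_{y'}-p)\le0$, and the assertion follows by connectedness.

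Now let $J=J_{y_0}$, $p\in J$ and $q\in A-J$. By (4.6) and the preceding inequality, $\rho'(J-p)=0$ and $\rho'(J-p+q)\le0$. The pair $Z\cup R\cup J$, $Z\cup(J+q)$ has defect $-\rho'(J+q)$. By (4.3) this is at most one, and hence zero. So $J$ is flat for $\rho'$. Q.E.D.

**Lemma 4.6:** In a complete frame, $\rho(I)\le0$ for all $I\subseteq A$ and both choices of $K$.

(Proof) Let $\mathcal Y$ be the set of all matchings reachable from $y_0$ by exchanges. By Lemmas 4.3 and 4.5, they all fit $K$, with the same function $\rho$. Every subset of $A$ arises by unions and intersections from the sets in the definition of flatness, so $\rho$ is finite.

Write $\rho(v\mid I)=\rho(I+v)-\rho(I-v)$. This quantity is nonincreasing in $I$. Its values at two nested sets differ by a defect, and so never by exactly one.

Suppose that the lemma fails. Call $(y,I)$ *critical* if $y\in\mathcal Y$, $\rho(I)>0$, and $|I\triangle J_y|$ is minimum among all such pairs. For a critical pair put

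$$J=J_y,\qquad F=J-I,\qquad Q=I-J.$$

We first prove that

$$K\cup(I\cap J)\ \text{ and }\ K\cup I\cup J\ \text{ are tight for }y. \tag{4.7}$$

If $|F|\le1$, flatness gives $\rho(J-F)=0$ and $\rho(q\mid J-F)=0$ for $q\in Q$, whence $\rho(I)\le0$. So $|F|\ge2$, and symmetrically $|Q|\ge2$.

By minimality, $\rho(q\mid I)\ge1$ for $q\in Q$ and $\rho(p\mid I)\le-1$ for $p\in F$. By flatness, $\rho(q\mid J)=\rho(p\mid J)=0$. Since no defect equals one, it follows that

$$\rho(q\mid I\cap J)\ge2,\qquad \rho(p\mid I\cup J)\le-2. \tag{4.8}$$

Add all but one element of $Q$ to $I\cap J$, one at a time. The first raises $\rho$ by at least two and each of the others by at least one. The final value is nonpositive by minimality. Hence $\rho(I\cap J)\le-|Q|$. Deleting all but one element of $F$ from $I\cup J$ similarly gives $\rho(I\cup J)\le-|F|$. By (4.3), the two slacks in (4.7) are at most $|F|-|Q|$ and $|Q|-|F|$. Both are nonnegative, so (4.7) holds.

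Now consider any exchange from $y$ to $y'=z-\ell_v$, with $z=y+\ell_u$ and $C=C(z)$. Put $Y=K\cup I\cup J$. By (4.7), $u\notin Y$.

We claim that $C\cap F=\emptyset$. Suppose $p\in C\cap F$, and let $y''=z-\ell_p\in\mathcal Y$. If $u\in\bar Z$, then $J_{y''}=J-p$ is closer to $I$, a contradiction. If $u\in A$, then $(y'',I)$ is critical. By (4.7), $Y+u-p$ is tight for $y''$, so $s_y(Y+u-p)=2$. Since $s_y(Y)=0$ and $s_y(Y+u)\ge1$, submodularity gives $s_y(Y-p)\le1$. But (4.3) and (4.8) give $s_y(Y-p)\ge3$. This proves the claim.

Put $I^+=I\cup(\{u\}\cap A)$. If $u\in A$, then

$$\rho(u\mid I)\ge\rho(u\mid I\cup J)=s_y(Y+u)-1\ge0.$$

Thus $\rho(I^+)>0$ in either case. By the claim and Lemma 4.3, $C\subseteq K\cup I^+$. If $v\in A$, submodularity and the minimality of $C$ give

$$\rho(v\mid I^+)\le h(C)-h(C-v)-b(v)\le z(v)-1-b(v)=0.$$

Hence $I'=I^+-v$ satisfies $\rho(I')>0$, $J_{y'}-I'=F$ and $I'-J_{y'}=Q$. So $(y',I')$ is critical, with the same set $Q$.

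It follows from (4.7) that no element of $Q$ is free at any member of $\mathcal Y$. Since $\emptyset\ne Q\subseteq A$ and $\mathcal W\subseteq\mathcal Y$, this contradicts the definition of an explored frame. Q.E.D.

(Proof of Theorem 4.1) Take a matching $y$ and a cover, and let $I=\{i\mid y(A_i)>b_i\}$. Since $y(A_i)-b_i$ is odd,

$$y(A_i)\le b_i-1+2\max\{0,\,y(A_i)-b_i\}.$$

Using $y(\bar Z)=y(Z)$, we obtain

$$y(V)\le\big(y(Z\cup A_I)-b(I)\big)+\big(y(Z\cup R\cup A_I)-b(I)\big)+\sum_i(b_i-1). \tag{4.9}$$

By (2.5), this is at most the value of the cover.

For the converse, we show by induction on $n$ that every matching $y_0$, of size $m$, yields a matching of size $m+2$ or a cover of value $m$. Start with the empty frame and apply Lemma 4.4 repeatedly. If a larger matching appears, we are done.

If a shrinkable set appears, shrink it and apply the induction hypothesis to the image of $y_0$. A resulting cover lifts directly, and a resulting matching lifts by Lemma 4.2.

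Otherwise we reach a complete frame. Take the elements of $A$ as the classes $A_i$, and put

$$\kappa=y_0(Z)+|J_{y_0}|,\qquad \kappa'=\kappa+y_0(R).$$

Lemma 4.6 gives (2.5). The value of this cover is

$$2y_0(Z)+y_0(R)+b(A)-|A|+2|J_{y_0}|=y_0(V)=m.$$

Q.E.D.

A cover involves exponentially many inequalities. The next statement provides a certificate that can be checked with $O(n^2)$ evaluations of $h$.

**Corollary 4.7:** If $h$ is unit-free, a matching is maximum if and only if, after some sequence of shrinkings, its image fits both $Z$ and $Z\cup R$ for some frame.

(Proof) Necessity follows from the preceding proof. For sufficiency, suppose that the shrunk instance has a larger matching $w$. Among the matchings reachable from the image by exchanges, choose $y$ nearest to $w$ in the $\ell_1$-norm.

By Lemma 4.3, the largest tight set $M$ of $y$ contains $Z\cup R$. Since $w(M)\le y(M)$, some free $u\in A\cup\bar Z$ has $w(u)>y(u)$. By the same lemma, $z=y+\ell_u$ has a circuit. This circuit contains an element $v$ with $z(v)>w(v)$. Then $z-\ell_v$ is nearer to $w$, a contradiction. Q.E.D.

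## 5. STRONG POLYNOMIALITY

We use two standard results for oracle submodular functions on lattices of sets (see [8] and [17, Chapters 45, 47 and 49]). First, the least and greatest minimizers can be found in strongly polynomial time. This gives membership in $P(h)$, largest tight sets and circuits. Second, for integer-valued $h_1,h_2$, the maximum of $w(V)$ over $P(h_1)\cap P(h_2)$ is attained by an integer vector, which can also be found in strongly polynomial time.

**Theorem 5.1:** If $h$ is unit-free, a maximum matching and a cover of equal value can be found in strongly polynomial time. The algorithm solves one submodular intersection problem and performs $O(n^4)$ computations of least or greatest minimizers.

(Proof) Put $\bar h(X)=h(\bar X)$, and find an integer maximizer $w$ of $w(V)$ over $P(h)\cap P(\bar h)$. Every matching lies in this intersection, so it has size at most $w(V)$. The vector with entries $\frac12(w(v)+w(\bar v))$ belongs to $P(h)$. Round it down to integers on paired elements and to even integers on single elements. This gives a matching of size at least $w(V)-n$. Hence at most $n/2+1$ runs of the inductive procedure in the proof of Theorem 4.1 are needed.

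Consider one run. It has at most $n$ levels of recursion. At each level, Lemma 4.4 is applied at most $n$ times and $|\mathcal W|\le n+1$. Constructing the frame therefore takes $O(n^2)$ minimizations.

It remains to bound the repetitions in Lemma 4.2. At each level, measure distances in the maximum norm from the image of $y_0$. An exchange changes each coordinate by at most two. So the matchings used in (S1) and (S2), and any larger matching found in Lemma 4.4, have distance at most $2n+4$.

Suppose that Lemma 4.2 receives a matching $w$ of distance at most $d$, where $d\ge2n+4$. In case (S1), splitting $w(o)$ equally does not increase the distance. In case (S2), the values of $w$ on $U$ are not used in the repeated steps. The intermediate matchings move monotonically towards $w$, so there are $O(nd)$ repetitions. The last step can leave the range between the starting matching and $w$ only on $U$, and the output has distance at most $d+2$.

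Thus $d=O(n)$ at all levels, and each lifting takes $O(n^2)$ minimizations. The total is $O(n^4)$. All vectors used differ by polynomially bounded amounts from images of the initial matching, so their encoding lengths are polynomially bounded. Q.E.D.

## 6. RELATION TO OTHER PROBLEMS

### (a) Ternary Semimodular Polyhedra and Perfect Matchings

Condition (§) of [7] makes the system (2.2) totally dual integral and permits unit defects. Unit-free systems, by contrast, need not define integral polyhedra. For example, the modular function $f(a)=(a_1+a_2)/2$ on $\{\pm1\}^2$ gives $\hat P(f)=\{(\frac12,\frac12)\}$.

They also contain the perfect matching problem. Let $G$ be a graph with an even number of vertices, and let $E=V(G)\cup E(G)$. For a vertex $v$, let $H_v$ consist of $v$ and its incident edges. The function

$$g(X)=2\,|\{v\mid H_v\cap X\ne\emptyset\}|-|X\cap V(G)| \tag{6.1}$$

is unit-free. An integer point of $B(g)$ is obtained by distributing two units within each $H_v$ and then subtracting one at every vertex. It is even exactly when each vertex keeps one unit and the edges receiving units form a perfect matching. So for $f$ defined from $g$ by (3.3), the integer points of $\hat P(f)$ are the perfect matchings of $G$.

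### (b) Submodular Flows in Bidirected Graphs

In a bidirected graph on $V$, each edge has two ends, each with a sign. The boundary $\partial\varphi(v)$ of an edge vector $\varphi$ is the signed sum of $\varphi$ over the ends at $v$.

**Corollary 6.1:** Given a bidirected graph, integer bounds $l\le u$ and a unit-free function $h$, we can find an integer $\varphi$ with $l\le\varphi\le u$ and $\partial\varphi\in B(h)$, or show that none exists, in strongly polynomial time.

(Proof) By adding loops with both bounds zero, assume that every vertex has an end. Replace each vertex by its ends, and define $h$ only on sets that keep these ends together. This preserves all defects.

For an edge with ends $i,j$, add two direct summands, on $\{g_1,g_1'\}$ and $\{g_2,g_2'\}$. Their base polyhedra are given by $y(g_t)+y(g_t')=0$ and $y(g_t)\le c_t$. The underlying lattices are chains, so the summands are unit-free. Pair $i$ with $g_1$, $g_1'$ with $g_2$, and $g_2'$ with $j$. On the base polyhedron this imposes

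$$y(j)=y(i),\qquad -c_2\le y(i)\le c_1.$$

If the two ends have opposite signs, insert a third summand of this kind without a bound, so that $y(j)=-y(i)$. Choose $c_1,c_2$ to express the bounds on the edge.

The direct sum is unit-free, and the matchings in its base polyhedron correspond to the required flows. Apply Theorem 5.1. Q.E.D.

For modular $h$ on $2^V$, this is the feasibility problem of Edmonds and Johnson [6]. For a digraph and an arbitrary integer-valued submodular function, doubling the function and the bounds gives a unit-free instance. By the integrality theorem of Edmonds and Giles [5], that instance is feasible exactly when the original one is. Thus Corollary 6.1 contains both feasibility problems.

### (c) Matroid Parity

**Corollary 6.2:** Let $M_1,\dots,M_t$ be arbitrary matroids on $V$, given by independence oracles. Let $M$ be the union of $k_i$ copies of $M_i$ $(i=1,\dots,t)$, where every $k_i\ge2$. Then the unweighted matroid parity problem for $M$ is solvable in polynomial time.

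(Proof) Let $r_i$ be the rank function of $M_i$. The function $h=\sum_ik_ir_i$ is unit-free. By the matroid union theorem, $X$ is independent in $M$ exactly when $\chi_X\in P(h)$.

Add an element $*$, and extend $h$ to the lattice $2^V\cup\{V+*\}$ by $h(V+*)=0$. Represent each pair by an edge with two positive ends and bounds $[0,1]$. Put a loop with two negative ends and fixed flow $\nu$ at $*$. Corollary 6.1 finds $\nu$ pairs with independent union, if they exist. Try each $\nu$. Q.E.D.

The two elements of a pair may be assigned to different copies here. Partitioning a matroid into bases that are themselves unions of pairs is a different problem, and is intractable [1].

The closest earlier results are the exact theorems for special matroids. Lovász [12], [13] solved the linearly represented case. His formula was extended through the double circuit property by Dress and Lovász [3], to pseudomodular lattices by Björner and Lovász [2], and to certain count matroids by Makai [15]. These arguments contract a point common to the spans of several circuits. Makai, Pap and Szabó [16] treat polymatroids in which the double circuits requiring this step do not occur.

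Our proof never constructs such a point. Formula (2.5) has the shape of Lovász's formula, with $\kappa,\kappa'$ in place of the ranks of contracted subspaces, and Lemmas 4.3 and 4.6 establish the bounds those subspaces would have supplied. This matters because unit-free functions need not be representable. For instance, twice the rank function of the Vámos matroid violates Ingleton's inequality.

The idea of shrinking is due to Edmonds [4]. Working with a list of matchings and their circuits, and moving one matching towards another as in Lemma 4.2, follows Lovász [12], [14]. Other natural restrictions do not suffice: Soto [18] showed that parity remains intractable for strongly base orderable matroids. For unrestricted oracle matroids, approximation schemes are known in the unweighted [11] and weighted [19] cases.

**Remarks:** For $\mathcal R=2^V$, every defect is a sum of defects of pairs $X+u$, $X+v$. The nonzero defects of such pairs are the lattice lengths of the edges of $B(h)$. So our assumption says that the base polytope has no edge of lattice length one.

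Weighted parity is polynomially solvable for linearly represented matroids [9]. We do not know whether an arbitrary linear function can be maximized in polynomial time over the integer points of $\hat P(f)$ when $f$ is unit-free.

## REFERENCES

[1] K. Bérczi and T. Schwarcz, Complexity of packing common bases in matroids, Mathematical Programming 188 (2021) 1–18.

[2] A. Björner and L. Lovász, Pseudomodular lattices and continuous matroids, Acta Scientiarum Mathematicarum (Szeged) 51 (1987) 295–308.

[3] A. Dress and L. Lovász, On some combinatorial properties of algebraic matroids, Combinatorica 7 (1987) 39–48.

[4] J. Edmonds, Paths, trees, and flowers, Canadian Journal of Mathematics 17 (1965) 449–467.

[5] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, Annals of Discrete Mathematics 1 (1977) 185–204.

[6] J. Edmonds and E. L. Johnson, Matching: a well-solved class of integer linear programs, in "Combinatorial Structures and Their Applications", Gordon and Breach, New York, 1970, pp. 89–92.

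[7] S. Fujishige, A system of linear inequalities with a submodular function on $\{0,\pm1\}$-vectors, Discussion Paper No. 197 (83-20), Institute of Socio-Economic Planning, University of Tsukuba, 1983.

[8] S. Fujishige, Submodular Functions and Optimization, second edition, Elsevier, Amsterdam, 2005.

[9] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, SIAM Journal on Computing 51 (2022).

[10] P. M. Jensen and B. Korte, Complexity of matroid property algorithms, SIAM Journal on Computing 11 (1982) 184–190.

[11] J. Lee, M. Sviridenko and J. Vondrák, Matroid matching: the power of local search, SIAM Journal on Computing 42 (2013) 357–379.

[12] L. Lovász, The matroid matching problem, in "Algebraic Methods in Graph Theory", North-Holland, Amsterdam, 1981, pp. 495–517.

[13] L. Lovász, Matroid matching and some applications, Journal of Combinatorial Theory B 28 (1980) 208–236.

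[14] L. Lovász, The membership problem in jump systems, Journal of Combinatorial Theory B 70 (1997) 45–66.

[15] M. Makai, Matroid matching with Dilworth truncation, Proceedings of EuroComb 2005, DMTCS Proceedings AE (2005) 175–180.

[16] M. Makai, G. Pap and J. Szabó, Matching problems in polymatroids without double circuits, Proceedings of IPCO 2007, Lecture Notes in Computer Science 4513, pp. 167–181.

[17] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, Berlin, 2003.

[18] J. A. Soto, A simple PTAS for weighted matroid matching on strongly base orderable matroids, arXiv:1102.3491 (2011).

[19] Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662 (2026), Section 9.
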